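\documentclass{amsart}
\usepackage{amssymb,mathtools,fullpage,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Max}{\textit{Max}}
\newcommand{\Min}{\textit{Min}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\ELU}{ELU}
\DeclareMathOperator{\SiLU}{SiLU}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\Norm}{Norm}

\title{Transformers and implicit neural nets as finite zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

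\begin{abstract}
Gaubert and Vlassopoulos proved that ReLU and softplus nets compute the values of finite turn-based stopping games whose terminal reward is the input. We extend their theorem to nets with sigmoid, tanh, ELU and SiLU activations, gating, normalization and softmax attention. The game has at most two actions per player in each state, its number of states is linear in the size of the net, and its horizon is linear in the depth. For pre-normalized transformers the representation is exact on the whole input space. The construction uses simultaneous moves and a temperature which depends on the action. We prove that both are necessary, already for one attention head. We also allow the game to have cycles. Then every nonsingular solution of a system of exponential-polynomial equations is a value on compact sets, and every value is locally of this form on a dense open set. Finally, the Gaussian activation GELU is the value of no such game.
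\end{abstract}
\maketitle
{\small\tableofcontents}

\section{Introduction}
\subsection{Summary of results}
A neural net is easier to reason about once its output is identified with a familiar mathematical object. Gaubert and Vlassopoulos \cite[Theorems 1 and 2]{GV} found such an identification for ReLU and softplus nets. The output is the value of a finite zero-sum game, played from the last layer towards the first, in which the input appears only as the terminal reward. Their construction relies on each neuron being a convex increasing function of one affine form. The layers of a transformer are not of this kind, since they multiply and divide quantities which depend on the input.

We prove that \emph{the correspondence holds, exactly and with a linear number of states, for nets built from arithmetic operations, $\exp$, $\log$, ReLU, softplus, ELU, sigmoid, tanh and SiLU} (Theorem~\ref{th-main}). We call these \emph{elementary nets}. Products, quotients, $\exp$ and $\log$ are subject to boundedness conditions, which a pre-normalized transformer can be made to satisfy everywhere. Thus \emph{a pre-normalized transformer with $L$ blocks, $K$ tokens and width $d$ is, on all inputs, the value of one game with $O(LK^2d)$ states and horizon $O(L)$} (Corollary~\ref{cor-transformer}). For ReLU and softplus nets we recover the games of \cite{GV}.

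We then determine how far the correspondence extends. If the game may return to earlier states, \emph{its values are, locally and on a dense open set, exactly the functions defined implicitly by exponential-polynomial equations} (Theorem~\ref{th-implicit}). This covers equilibrium layers, with no contraction hypothesis on the layer.

Lastly, we show that \emph{the games of \cite{GV} must be enlarged in both of the ways we enlarge them} (Theorem~\ref{th-no}). These obstructions hold whatever the number of states and actions.

\subsection{The elementary net game}
In the softplus game of \cite{GV}, a player who draws an action of probability $p$ gains the bonus $-\tau\log p$. We let the temperature $\tau$ depend on the action. If continuing has temperature $1$ and stopping has temperature $0$, a stopping decision computes
\[
\max_{0\le p\le 1}\ \bigl(p(1+u)-p\log p\bigr)=e^u\qquad (u\le 0).
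\]
We also let the players move simultaneously. A perturbed game of matching pennies then computes $uv/z$. A third kind of state, in which one player forces the other to randomize with a prescribed probability, yields the logarithm. Signs are handled as in \cite{GV}: each state has a mirror image in which the players exchange roles.

\subsection{Which games are needed}
Call a game \emph{isothermal} if, in each state, all the actions of a given player have the same temperature. This includes unregularized games and the usual regularization by Shannon entropy. Table~\ref{tab} shows which layers are values of each kind of game. For example, the sigmoid is an optimal \emph{policy} of the softplus game, but it is the \emph{value} of no isothermal game.

\begin{table}[ht]
\centering
\caption{Layers as values of finite-horizon games, on compact subsets of their domains. The first row is from \cite{GV}. The others follow from Lemma~\ref{lem-gates} and Theorems~\ref{th-main} and~\ref{th-no}.}
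\label{tab}
\footnotesize
\begin{tabular}{|l|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{\textbf{Turn-based}}&\multicolumn{2}{c|}{\textbf{Simultaneous moves}}\\ \cline{2-5}
\textbf{Layer}& isothermal & general & isothermal & general\\ \hline
ReLU, softplus & yes & yes & yes & yes\\ \hline
ELU, sigmoid, tanh, softmax & no & yes & no & yes\\ \hline
Product, quotient & no & no & yes & yes\\ \hline
SiLU, softmax attention & no & no & no & yes\\ \hline
GELU (Gaussian form) & no & no & no & no\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}
The closest work after \cite{GV} is that of Zimmermann, Berend, Loho, Lapuschkin and Samek \cite{ZBLLS}, who adapt the ReLU net game to attribution methods and treat skip connections and max-pooling. For transformers they freeze the attention matrix and the normalization statistics at the values found in a forward pass, so the resulting game depends on the input through these quantities. Here the game itself computes them.

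Minimax representations of general Lipschitz functions are due to Evans \cite{Evans}; see also \cite{AGH}. They use infinitely many actions, and the function to be represented is written into the rewards. Ovchinnikov's representation \cite{Ovch} is finite but concerns piecewise-linear functions. That simultaneous moves can perform arithmetic is known in complexity theory: see Etessami and Yannakakis \cite{EY}, and the multiplication gadgets of Asadi and Chatterjee \cite{AC}. Our matching pennies state is a variant of that idea. Entropy with weights depending on the outcome goes back to Belis and Guia\c{s}u \cite{BG}.

The negative results rest on the method of differentials of Ax \cite{Ax} and Rosenlicht \cite{Ros}. The derivation used against isothermal games was suggested by Cathelineau's link between entropy and differentials \cite{Cat}. The passage from derivations to implicit equations follows Kirby \cite{Kirby}. Theorem~\ref{th-implicit}(b) is an instance of a general property of functions definable with the real exponential \cite{JW}, and Theorem~\ref{th-no}(iii) is close to Risch's theorem on implicitly elementary integrals \cite{Risch}. We give direct proofs of both.

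\subsection{Organization of the paper}
Section~\ref{sec-games} defines the games. Section~\ref{sec-main} constructs the elementary net game, and Section~\ref{sec-appli} applies it to transformers. Section~\ref{sec-der} collects the algebraic tools. They are used in Section~\ref{sec-implicit} to characterize values, and in Section~\ref{sec-no} to prove the obstructions.

\section{Basics of regularized zero-sum games}\label{sec-games}

\begin{definition}
A \emph{game} with input $x\in\R^n$ has a finite set $S$ of states, together with $2n$ terminal states $(x_j,\pm)$ and a cemetery $\bot$. Each $s\in S$ carries the following data, none of which depends on $x$:
\begin{itemize}
\item[--] finite nonempty action sets $A_s$ for Player \Max\ and $B_s$ for Player \Min;
\item[--] rewards $r_s(a,b)\in\R$, transition probabilities $P_s(\cdot\mid a,b)$, and a discount factor $\gamma_s>0$;
\item[--] a temperature $\tau_a\ge0$ for each $a\in A_s$, and $\tau_b\geq 0$ for each $b\in B_s$.
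\end{itemize}
\end{definition}

As in \cite{GV}, a discount factor may exceed one. We regard all action sets as disjoint. A \emph{policy} $p$ of \Max\ is a probability distribution on each $A_s$, and a policy $q$ of \Min\ is one on each $B_s$. In state $s$ the actions $a,b$ are drawn independently, and \Min\ pays \Max\ the amount
\[
r_s(a,b)-\tau_a\log p_a+\tau_b\log q_b .
\]
The play ends at $(x_j,\pm)$ with the payment $\pm x_j$, or at $\bot$ with no payment. Each payment is multiplied by the discount factors of the states visited earlier. We write $V_s^{p,q}(x)$ for the expected total, starting from $s$.

Put $w_s(s'\mid a,b)\coloneqq\gamma_sP_s(s'\mid a,b)$. The game is \emph{transient} if there are $\kappa\in\R^S_{>0}$ and $\rho<1$ such that
\begin{equation}\label{e-transient}
\sum_{s'\in S}w_s(s'\mid a,b)\,\kappa_{s'}\le\rho\,\kappa_s\qquad\text{for all }s,a,b .
\end{equation}
The series defining $V_s^{p,q}$ then converges absolutely. The game has \emph{horizon} at most $T$ if no play makes more than $T$ visits to $S$. A game of finite horizon is transient, as one sees by choosing $\kappa_s$ by backward induction.

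The game is \emph{turn-based} if $A_s$ or $B_s$ is a singleton for every $s$. It is a \emph{turn-based stopping game} if, in addition, every choice is between continuing and moving to $\bot$ with $r_s=0$. It is \emph{isothermal} if the temperature is constant on each $A_s$ and on each $B_s$.

For a real matrix $Q$ whose rows and columns carry temperatures, define, with $0\log0=0$,
\begin{equation}\label{e-val}
\val(Q)\coloneqq\max_p\min_q\Bigl(p^{\top}Qq-\sum_a\tau_ap_a\log p_a+\sum_b\tau_bq_b\log q_b\Bigr).
\end{equation}
The bracket is continuous, concave in $p$ and convex in $q$, so it has a saddle point. The map $\val$ is order preserving and nonexpansive in the sup-norm. The next statement follows from the argument of Shapley \cite{Shapley}.

\begin{proposition}\label{prop-shapley}
In a transient game, the Shapley--Bellman equations
\begin{equation}\label{e-shapley}
V_s=\val(Q_s),\qquad Q_s(a,b)\coloneqq r_s(a,b)+\sum_{s'}w_s(s'\mid a,b)V_{s'}\qquad(s\in S),
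\end{equation}
with $V_{(x_j,\pm)}=\pm x_j$ and $V_\bot=0$, have a unique solution $V(x)$. It is a Lipschitz function of $x\in\R^n$. If $(p^*,q^*)$ is a saddle point of \eqref{e-val} for every $Q_s$, then $V^{p,q^*}\le V=V^{p^*,q^*}\le V^{p^*,q}$ for all policies $p,q$. Thus $V$ is the value of the game.
\end{proposition}
\begin{proof}
By \eqref{e-transient}, the right-hand side of \eqref{e-shapley} is a $\rho$-contraction in $V$ for the norm $\max_s|V_s|/\kappa_s$. It is also Lipschitz in $x$. This gives the first two claims. Similarly, $V^{p,q}$ is the fixed point of the order preserving contraction $T^{p,q}$ obtained by fixing $p,q$ in \eqref{e-val}. The saddle point inequalities read $T^{p,q^*}V\le V\le T^{p^*,q}V$, and we iterate them.
\end{proof}

\section{Elementary neural net as a finite-horizon game}\label{sec-main}
\subsection{Reminder on neural nets}
We use $\ReLU(u)=\max(u,0)$, the softplus $\spl_\tau(u)=\tau\log(1+e^{u/\tau})$, the sigmoid $\sig(u)=1/(1+e^{-u})$, and $\SiLU(u)=u\sig(u)$. The function $\ELU(u)$ equals $e^u-1$ for $u\le0$ and $u$ for $u\ge0$.

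\begin{definition}\label{def-net}
An \emph{elementary net} on a set $X\subset\R^n$ is a sequence of functions $y_1,\dots,y_N$ on $X$, called units. Each unit is obtained from affine functions $u,v$ of the input and of the earlier units by an operation of one of two types.
\begin{itemize}
\item[(A)] $u$, $\ReLU(u)$, $\spl_\tau(u)$, $\ELU(u)$, $\sig(u)$ or $\tanh(u)$; or $e^u$, if $u$ is bounded above on $X$.
\item[(B)] $\SiLU(u)$; or $uv$, if $u$ and $v$ are bounded on $X$; or $u/v$, if $\inf_Xv>0$ and $u/v$ is bounded on $X$; or $\log u$, if $\inf_X u>0$ and $u$ is bounded on $X$.
\end{itemize}
The \emph{depth} is the largest length of a chain of units, each of which is used by the next.
\end{definition}

If $X$ is compact, the conditions only say that denominators and arguments of logarithms are positive. On unbounded sets some restriction is unavoidable, because values of games are Lipschitz.

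\subsection{Description of the elementary net game}
A \emph{gate system} is a list of equations, called gates,
\begin{equation}\label{e-gates}
y_i=\val\bigl(Q_i(x,y)\bigr),\qquad 1\le i\le N,
\end{equation}
where $Q_i$ is a matrix of affine functions of $(x,y)$ with fixed temperatures on its rows and columns. Its \emph{dependency matrix} $C$ has as entry $C_{ik}$ the largest modulus of a coefficient of $y_k$ in $Q_i$. An affine function is a $1\times1$ gate.

We attach to \eqref{e-gates} a game with $2N$ states $(y_i,\pm)$, using the doubling of \cite{GV}. Write an entry of $Q_i$ as $Q_i(a,b)=c_0+\sum_\xi c_\xi\,\xi$, where $\xi$ runs over the variables $x_j$ and $y_k$.
\begin{itemize}
\item[--] The \textbf{actions} in state $(y_i,+)$ are the rows of $Q_i$ for \Max\ and the columns for \Min. In state $(y_i,-)$ the roles are exchanged. Rows and columns keep their temperatures.
\item[--] The \textbf{reward} in state $(y_i,\pm)$, when row $a$ and column $b$ are played, is $\pm c_0$.
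\item[--] The \textbf{discount factor} of both states is $\gamma_i\coloneqq\max_{a,b}\sum_\xi|c_\xi|$, or $1$ if this number is zero.
\item[--] The \textbf{transition} from $(y_i,\pm)$ leads to $(\xi,\pm\sgn c_\xi)$ with probability $|c_\xi|/\gamma_i$, and to $\bot$ with the remaining probability.
\end{itemize}

\begin{proposition}\label{prop-compile}
If $C$ has spectral radius less than one, then this game is transient, the system \eqref{e-gates} has a unique solution $y(x)$ for each $x\in\R^n$, and $V_{(y_i,\pm)}(x)=\pm y_i(x)$. If the system is acyclic of depth $D$, the horizon is at most $D$.
\end{proposition}
\begin{proof}
The vector $\kappa=\sum_{k\ge0}C^k\mathbf 1$ is positive and satisfies $C\kappa=\kappa-\mathbf 1\le\rho\kappa$ for some $\rho<1$. Giving the weight $\kappa_i$ to both states $(y_i,\pm)$ yields \eqref{e-transient}. The same inequality makes the right-hand side of \eqref{e-gates} a contraction in $y$, so the solution $y$ exists and is unique.

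Substitute $V_{(\xi,\pm)}=\pm\xi$ in \eqref{e-shapley}. In state $(y_i,+)$ we obtain \eqref{e-gates}. In state $(y_i,-)$ the bracket in \eqref{e-val} changes sign and the players are exchanged, so we obtain the negative of \eqref{e-gates}. We conclude by the uniqueness in Proposition~\ref{prop-shapley}. The last claim holds because each transition follows a dependency.
\end{proof}

Besides affine functions, we need the following gates. Put $g(t)\coloneqq t-(1+t)\log(1+t)$.

\begin{lemma}\label{lem-gates}
\leavevmode
\begin{itemize}
\item[(a)] The column $(u,0)^\top$ has value $\ReLU(u)$ for the row temperatures $(0,0)$, and $\spl_\tau(u)$ for $(\tau,\tau)$. The column $(1+u,0)^\top$ with row temperatures $(1,0)$ has value $E(u)\coloneqq1+\ELU(u)$.
\item[(b)] Let $M(u,v,z)$ be the value, at temperature zero, of the matrix with rows $a\in\{\pm1\}$, columns $b\in\{\pm1\}$ and entries $abz+au-bv$. If $z>0$ and $|u|,|v|\le z$, then $M(u,v,z)=uv/z$.
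\item[(c)] For $\Lambda>0$, let $G_\Lambda(t)$ be the value of the matrix with rows $a\in\{0,1\}$, columns $b\in\{\pm\Lambda\}$ and entries
\[
(2-2\log2)a-1+b(1+t-2a),
\]
where row $1$ has temperature $2$ and the other temperatures vanish. If $-1<t\le1$ and $|\log(1+t)|\le\Lambda$, then $G_\Lambda(t)=g(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first two gates are those of \cite{GV}; for the second, the optimal probability of the first row is $\sig(u/\tau)$. For the third, the concave function $p(1+u)-p\log p$ has derivative $u-\log p$. Its maximum on $[0,1]$ is attained at $p=\min(1,e^u)$. It equals $e^u$ if $u\le0$, and $1+u$ otherwise.

(b) Let $\alpha,\beta\in[-1,1]$ be the means of $a$ and $b$. The expected payment is
\[
\alpha\beta z+\alpha u-\beta v=z\Bigl(\alpha-\frac vz\Bigr)\Bigl(\beta+\frac uz\Bigr)+\frac{uv}z .
\]
Each player can make the first term vanish.

(c) Let $p$ be the probability of row $1$, let $\alpha=2p-1\in[-1,1]$, and let $\beta\in[-\Lambda,\Lambda]$ be the mean of $b$. The bracket in \eqref{e-val} equals $g(\alpha)+\beta(t-\alpha)$. \Max\ obtains $g(t)$ by choosing $\alpha=t$. Since $g$ is concave, \Min\ pays at most $g(t)$ by choosing $\beta=g'(t)=-\log(1+t)$.
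\end{proof}

\begin{theorem}\label{th-main}
For every elementary net on $X\subset\R^n$ with $N$ units and depth $D$, there is a game with $|S|\le20N$, horizon at most $5D$, and at most two actions per player in each state, such that every unit satisfies
\[
y_i(x)=V_{(y_i,+)}(x)=-V_{(y_i,-)}(x)\qquad\text{for all }x\in X .
\]
If all units are of type \textup{(A)}, it is a turn-based stopping game. For a ReLU net or a softplus net it is the game of \cite{GV}.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop-compile}, it suffices to compute each unit on $X$ by an acyclic system of at most $10$ gates and depth at most $5$. Affine, ReLU and softplus units are single gates, and in the last two cases the resulting states are those of \cite{GV}. Let $c$ and $\Lambda$ denote large positive constants, chosen in this order for each unit.

The other units of type (A) are given by
\[
\ELU(u)=E(u)-1,\qquad \sig(u)=E(-\spl_1(-u)),\qquad \tanh u=2\sig(2u)-1,\qquad e^u=e^cE(u-c).
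\]
Here we use $-\spl_1(-u)=\log\sig(u)<0$ and $c\ge\sup_Xu$. Only affine gates and the gates of Lemma~\ref{lem-gates}(a) occur, so these units give a turn-based stopping game.

Products and quotients are single gates:
\begin{equation}\label{e-prod}
uv=M(cu,cv,c^2)\ \text{ if }|u|,|v|\le c,\qquad
\frac uv=M(cu,c,c^2v)\ \text{ if }\Bigl|\frac uv\Bigr|\le c\text{ and }0<\frac1v\le c .
\end{equation}
For a logarithm, $t=u/c-1$ stays in a compact subset of $(-1,0]$. Lemma~\ref{lem-gates}(c) gives
\[
\log u=\log c+\frac{t-G_\Lambda(t)}{1+t},
\]
and the quotient is covered by \eqref{e-prod}. This takes three gates.

It remains to treat $\SiLU(u)$, where $u$ may be unbounded. Put
\[
t=\ReLU(u)+\ReLU(-u)=|u|,\qquad v=E(-t/2)=e^{-t/2},\qquad z=M(1,2,2+t)=\frac{2}{2+t}.
\]
Since $e^{t/2}\ge1+t/2$, we have $0<v\le z$. Hence
\[
k\coloneqq2M(v,v,z)-2E(-t)=te^{-t}\in[0,1].
\]
Considering both signs of $u$, we find $\SiLU(u)=\ReLU(u)-t\sig(-t)$. As $\sig(-t)=e^{-t}\sig(t)$, this becomes
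\[
\SiLU(u)=\ReLU(u)-M(k,\sig(t),1).
\]
The quantities $t$ and $k$ are affine in earlier gates and need no gate of their own. We have used two ReLU gates, one softplus gate, three gates $E$, three gates $M$ and one affine gate, and the depth is $5$.
\end{proof}

\begin{remark}
Sigmoid, tanh and ELU nets are therefore turn-based stopping games on all of $\R^n$. So is the softmax. Indeed, $\ell=\log\sum_je^{u_j}$ is obtained by iterating $\log(e^u+e^v)=v+\spl_1(u-v)$, and the $i$th coordinate of the softmax is $e^{u_i-\ell}$ with $u_i-\ell\le0$.
\end{remark}

\subsection{Example of an attention head as a game}\label{sec-example}
Consider one attention head acting on the two scalar tokens $1$ and $1+x$, with query, key and value maps equal to the identity. Its output at the first token is
\begin{equation}\label{e-head}
\frac{e+(1+x)e^{1+x}}{e+e^{1+x}}=1+\SiLU(x).
\end{equation}
For $|x|\le1$, three gates compute $\SiLU(x)$: $y_1=\spl_1(-x)$, $y_2=E(-y_1)$ and $y_3=M(x,y_2,1)$.

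In state $(y_3,+)$ the players show signs $a$ and $b$, and \Max\ receives $ab$. The discount factor is $2$. A fair coin then either ends the play with the reward $ax$, or sends it to $(y_2,-b)$. In state $(y_2,+)$, \Max\ continues with a probability $p$ of their choice. If the play continues, \Max\ receives $1-\log p$ and the softplus state $(y_1,-)$ is reached. Under optimal play, the mean of the sign shown by \Max\ is $\sig(x)$, which is the attention weight of the second token.

\section{Some applications of the elementary net/game correspondence}\label{sec-appli}
\subsection{Transformers}
Fix $\epsilon>0$, and for $u\in\R^d$ put $\Norm(u)\coloneqq u/\sqrt{\epsilon+\|u\|_2^2/d}$. Layer normalization and RMS normalization are compositions of $\Norm$ with affine maps. Let $\hat u$ denote such a normalization of $u$. A block of a \emph{pre-normalized transformer} acts on tokens $x_1,\dots,x_K\in\R^d$ by
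\[
x_i\leftarrow x_i+\sum_hW^h\sum_j\frac{e^{\langle \mathsf q_i^h,\mathsf k_j^h\rangle}}{\sum_{j'}e^{\langle \mathsf q_i^h,\mathsf k_{j'}^h\rangle}}\,\mathsf v_j^h,
\qquad\text{followed by}\qquad x_i\leftarrow x_i+\mathrm{FF}(\hat x_i).
\]
Here $\mathsf q_j^h,\mathsf k_j^h,\mathsf v_j^h$ are affine functions of $\hat x_j$, which may depend on the position $j$. The indices $j,j'$ run over a nonempty set of unmasked positions, and the dimensions of the heads $h$ add up to $O(d)$. The net $\mathrm{FF}$ has one hidden layer of width $O(d)$, plain or gated. Its activation is ReLU, softplus, ELU, sigmoid, tanh, SiLU, or the usual tanh formula $\frac u2\bigl(1+\tanh(c_1u+c_2u^3)\bigr)$ for GELU.

\begin{corollary}\label{cor-transformer}
For every pre-normalized transformer with $L$ blocks, there is a game with $O(LK^2d)$ states, horizon $O(L)$ and at most two actions per player in each state, such that each output coordinate equals the value of a fixed state for all $x\in\R^{Kd}$.
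\end{corollary}
\begin{proof}
We first write $\Norm$ as an elementary net on all of $\R^d$. Put
\[
m=1+\sum_i|u_i|,\qquad a_0=\frac1m,\qquad a_i=\frac{u_i}m,\qquad R=\epsilon a_0^2+\frac1d\sum_{i\ge1}a_i^2 .
\]
We have $m\geq1$ and $\sum_{i\ge0}|a_i|=1$, so the $a_i$ are bounded and $R$ stays in a compact subset of $(0,\infty)$. Therefore $\Norm(u)_i=a_i\exp(-\frac12\log R)$ satisfies the conditions of Definition~\ref{def-net}, with $O(d)$ units in all and bounded depth.

The range of $\Norm$ is bounded. Hence the queries, keys, values and scores, and all quantities inside $\mathrm{FF}$, are bounded on $\R^{Kd}$. The softmax denominators are bounded away from zero. A block is thus an elementary net with $O(K^2d)$ units and bounded depth, and Theorem~\ref{th-main} applies.
\end{proof}

The same conclusion holds on any bounded set of inputs if the normalizations are placed elsewhere or omitted.

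\subsection{Path sums and bounds on the output}
Two consequences drawn in \cite[\S5.1--5.2]{GV} now hold for all elementary nets. By Proposition~\ref{prop-shapley}, the output is a finite sum over plays, in which the discounted payment of each play is weighted by its probability under optimal policies.

Next, let $\bar V(x,x')$ be the value when $(x_j,+)$ pays $x_j$ and $(x_j,-)$ pays $x'_j$. The weights in \eqref{e-shapley} are nonnegative, so $\bar V$ is order preserving. For $x\in X$ with $\underline x\le x\le\overline x$, we get
\[
\bar V_{(y_i,+)}(\underline x,-\overline x)\le y_i(x)\le\bar V_{(y_i,+)}(\overline x,-\underline x).
\]

\section{Basics of derivations}\label{sec-der}
For an open ball $U\subset\R^n$, let $\cO$ be the ring of real analytic functions on $U$, and let $\cK$ be its field of fractions. A \emph{derivation} is an $\R$-linear map $\delta:\cK\to\cK$ satisfying the Leibniz rule. It need not obey the chain rule for $\exp$. We measure the failure by the \emph{defect}
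\[
\varepsilon_\delta(z)\coloneqq e^{-z}\delta(e^z)-\delta z,\qquad z\in\cO .
\]

\subsection{Derivations of the value}
Fix a transient game. A ball $U$ is \emph{regular} if one can choose saddle points $p(x),q(x)$ in \eqref{e-shapley} so that $V,p,q$ are analytic on $U$, and each probability is either identically zero or everywhere positive. In the second case the action is said to be \emph{used}.

\begin{lemma}\label{lem-regular}
Every nonempty open subset of $\R^n$ contains a regular ball.
\end{lemma}
\begin{proof}
The set of tuples $(x,V,p,q)$ satisfying \eqref{e-shapley} and the saddle point inequalities is definable, with parameters, in $(\R,+,\cdot,<,\exp)$. This structure is o-minimal \cite{Wilkie}. Hence a definable family of nonempty sets has a definable selection \cite[Ch.~6]{vdD}. Moreover, every definable function on $\R^n$ is analytic on a dense open set, by analytic cell decomposition \cite{DM}. Choose a ball on which the selection is analytic, and shrink it to avoid the zeros of those probabilities which do not vanish identically.
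\end{proof}

Let $U$ be regular. From now on, sums over actions run over used actions. In a state $s$, with $Q=Q_s$, the first-order conditions for a saddle point give $\lambda,\mu\in\cO$ such that, for all used $a$ and $b$,
\begin{equation}\label{e-foc}
(Qq)_a-\tau_a(\log p_a+1)=\lambda,\qquad (p^\top Q)_b+\tau_b(\log q_b+1)=\mu .
\end{equation}

\begin{lemma}\label{lem-envelope}
Let $\delta$ be a derivation with $\delta x_j=0$ for all $j$. Suppose that in every state $s$,
\begin{equation}\label{e-defect}
\sum_{a\in A_s}\tau_ap_a\,\varepsilon_\delta(\log p_a)=\sum_{b\in B_s}\tau_bq_b\,\varepsilon_\delta(\log q_b)=0 .
\end{equation}
Then $\delta V_s=0$ for all $s$.
\end{lemma}
\begin{proof}
Apply $\delta$ to $V_s=p^\top Qq-\sum_a\tau_ap_a\log p_a+\sum_b\tau_bq_b\log q_b$. By \eqref{e-foc} and $\sum_a\delta p_a=0$, the terms in which $\delta$ acts on $p$ or $\log p$ add up to
\[
\sum_a(\lambda+\tau_a)\,\delta p_a-\sum_a\tau_ap_a\,\delta(\log p_a)=\sum_a\tau_ap_a\,\varepsilon_\delta(\log p_a)=0 .
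\]
The terms for $q$ vanish in the same way. What remains is $\delta V_s=\sum_{s'\in S}\bar w_{ss'}\,\delta V_{s'}$, where $\bar w_{ss'}=\sum_{a,b}p_aq_bw_s(s'\mid a,b)$. By \eqref{e-transient}, $\det(I-\bar w)$ has no zero on $U$. So $I-\bar w$ is invertible over $\cK$, and $\delta V=0$.
\end{proof}

\subsection{Derivations with a prescribed defect}
In this subsection $n=1$, and a prime denotes $d/dx$. Let $\Omega$ be the $\cK$-vector space of K\"ahler differentials of $\cK$ over $\R$. Derivations are the linear forms on $\Omega$. Put $\omega(z)\coloneqq e^{-z}d(e^z)-dz$, so that $\delta$ takes the value $\varepsilon_\delta(z)$ on $\omega(z)$. The map $\omega:\cO\to\Omega$ is $\Q$-linear and vanishes on $\R$. We use three classical facts, for which we refer to \cite{Ax,Ros}; the third is \cite[Proposition~4]{Ros}.
\begin{itemize}
\item[(F1)] Elements which are algebraically independent over $\R$ have $\cK$-linearly independent differentials.
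\item[(F2)] There is an additive map $\mathcal L:\Omega\to\Omega$ with $\mathcal L(u\,dv)=u'\,dv+u\,d(v')$.
\item[(F3)] Let $c_1,\dots,c_k\in\R$ be linearly independent over $\Q$, and let $u_j\in\cK^\times$ and $v\in\cK$. If $\sum_jc_j\,du_j/u_j=dv$, then every $u_j$ is algebraic over $\R$.
\end{itemize}
A direct computation gives $\mathcal L(u\,\omega(z))=u'\omega(z)$. The next lemma is the main step in the proof of Ax's theorem; compare \cite[Fact~6.4]{Kirby}. We recall its proof.

\begin{lemma}\label{lem-ax}
If $(z_i)$ is a $\Q$-basis of $\cO$ modulo $\R$, then $dx$ and the $\omega(z_i)$ are linearly independent over $\cK$. Consequently, for every $c\in\R$ and every $\Q$-linear map $\chi:\cO\to\cK$ vanishing on $\R$, there is a derivation with $\delta x=c$ and $\varepsilon_\delta=\chi$.
\end{lemma}
\begin{proof}
The derivation $d/dx$ takes the value $1$ on $dx$ and $0$ on each $\omega(z)$, so no relation involves $dx$. Suppose that $\sum_i a_i\omega(z_i)=0$ is a shortest nontrivial relation, with one coefficient equal to $1$. Applying $\mathcal L$ gives the shorter relation $\sum_i a_i'\omega(z_i)=0$, so all $a_i$ are real constants. Write $a_i=\sum_jn_{ij}c_j$ with integers $n_{ij}$ and $\Q$-independent reals $c_j$, and put $u_j=\exp(\sum_in_{ij}z_i)$. Then $\sum_jc_j\,du_j/u_j=d(\sum_ia_iz_i)$. By (F3), each $u_j$ is algebraic over $\R$, hence constant. So all $n_{ij}$ vanish, a contradiction.

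For the last claim, take a linear form on $\Omega$ with the value $c$ on $dx$ and the value $\chi(z_i)$ on each $\omega(z_i)$.
\end{proof}

\section{Implicit neural net as a transient game}\label{sec-implicit}
\subsection{Reminder on implicit neural nets}
\begin{definition}
A function $f$ is \emph{implicitly elementary} on $X\subset\R^n$ if it is the first coordinate of a continuous map $y:X\to\R^m$ with the following property. There is a polynomial map $P:\R^{n+2m}\to\R^m$ such that $F(x,y)\coloneqq P(x,y,e^{y_1},\dots,e^{y_m})$ satisfies
\[
F(x,y(x))=0\quad\text{and}\quad\det\partial_yF(x,y(x))\ne0\qquad\text{for all }x\in X .
\]
\end{definition}

An example is an equilibrium layer $y=T(x,y)$ in which $T$ is composed of arithmetic operations, $\exp$ and $\log$. For instance, $T$ may be a transformer block with SiLU activation. Any continuous branch of equilibria along which $I-\partial_yT$ is invertible has implicitly elementary coordinates. To see this, introduce an unknown $w$ for each intermediate result, writing $w=u/v$ as $vw=u$ and $w=\log u$ as $e^w=u$. The Jacobian block of the new unknowns is triangular with nonzero diagonal, and its Schur complement is $I-\partial_yT$.

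\subsection{The implicit net game}
Feeding the output of the game for $T$ back to its input need not give a transient game. Instead, we expand the equations around an approximate solution, and compute the nonlinear remainder by gates with small coefficients.

\begin{theorem}\label{th-implicit}
\leavevmode
\begin{itemize}
\item[(a)] If $f$ is implicitly elementary on a compact set $X$, then there is a transient game, with at most two actions per player in each state, and a state $s$ such that $V_s=f$ on $X$.
\item[(b)] For every transient game and every state $s$, each nonempty open subset of $\R^n$ contains a ball on which $V_s$ is implicitly elementary.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $0<\eta\le1/2$. By the Stone--Weierstrass theorem, there is a polynomial map $\bar y$ such that
\[
t_i^*(x)\coloneqq e^{y_i(x)-\bar y_i(x)}-1\in[-\eta,\eta]\qquad\text{on }X .
\]
Let $k$ be the degree of $P$. For $t,\theta\in\R^m$ put, with coordinate-wise operations,
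\[
\Psi(x,t,\theta)\coloneqq\prod_i(1+t_i)^k\cdot P\Bigl(x,\ \bar y+\frac{t-\theta}{1+t},\ e^{\bar y}(1+t)\Bigr).
\]
This is a polynomial in $(t,\theta)$. Its coefficients are polynomials in $(x,\bar y,e^{\bar y})$, and these polynomials do not depend on $\eta$. Since $(t-g(t))/(1+t)=\log(1+t)$, we have $\Psi(x,t^*,g(t^*))=0$.

The coefficients of the monomials $t_1,\dots,t_m$ in $\Psi$ form the matrix
\[
J(x)=\partial_yF(x,\bar y(x))+k\,F(x,\bar y(x))\,\mathbf 1^\top .
\]
As $\eta\to0$, it tends to $\partial_yF(x,y(x))$ uniformly on $X$. For small $\eta$ it is therefore invertible on $X$, with an inverse bounded independently of $\eta$. Multiplying by $J^{-1}$, we get
\begin{equation}\label{e-newton}
t_i^*=b_i(x)+\sum_{\nu\in\mathcal M}b_{i\nu}(x)\,\nu\bigl(t^*,g(t^*)\bigr),\qquad |b_{i\nu}|\le B\ \text{ on }X .
\end{equation}
Here $\mathcal M$ is a finite set of monomials in $(t,\theta)$ containing none of $1,t_1,\dots,t_m$. Neither $\mathcal M$ nor $B>0$ depends on $\eta$.

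We build a gate system in three groups. The functions $\bar y_1$, $b_i$ and $b_{i\nu}$ are computed by an elementary net on $X$, since Cramer's rule can be written with the positive denominator $(\det J)^2$. The first group is the acyclic system for this net given by the proof of Theorem~\ref{th-main}.

The second group consists of the gates
\[
\theta_i=G_{2\eta}(t_i),\qquad \zeta_{i\nu}=M(b_{i\nu},B\nu,B),\qquad t_i=b_i+\sum_{\nu\in\mathcal M}\zeta_{i\nu},
\]
together with gates which form each monomial $\nu\in\mathcal M$ from the $t_i$ and $\theta_i$ by successive products $M(\eta u,\eta v,\eta^2)$. The third group is an acyclic system computing $\bar y_1+\log(1+t_1)$ for $|t_1|\le1/2$.

For $|t|\le\eta$ we have $|\log(1+t)|\le2|t|\le2\eta$, and hence $|g(t)|\le t^2\le\eta$. So, for $x\in X$ and $t=t^*(x)$, every gate is used within the range allowed by Lemma~\ref{lem-gates}. By \eqref{e-newton}, we obtain a solution of the system, and its last gate equals $f(x)$.

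It remains to check the hypothesis of Proposition~\ref{prop-compile}. The dependency matrix is block triangular, and the diagonal blocks of the first and third groups are nilpotent. The block of the second group has a size independent of $\eta$. It is bounded entrywise by $C_0+\eta C_1$, where $C_0$ and $C_1$ are fixed nonnegative matrices, and $C_0$ records only the dependence of $t_i$ on $\zeta_{i\nu}$ and of $\zeta_{i\nu}$ on $\nu$. Each $\nu$ is a gate $\theta_i$ or a product gate, and the rows of these gates in $C_0$ vanish. Thus $C_0^3=0$, and the spectral radius of the block tends to $0$ with $\eta$. For small $\eta$, Proposition~\ref{prop-compile} gives the required game.

\smallskip
(b) By Lemma~\ref{lem-regular} we may work on a regular ball. Let $y\in\cO^m$ list $V_s$, the other values, and the logarithms of the probabilities of the used actions of positive temperature. We claim that a derivation with $\delta x=0$ and $\varepsilon_\delta(y_i)=0$ for all $i$ satisfies $\delta y=0$.

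Lemma~\ref{lem-envelope} gives $\delta V=0$, so $\delta Q=0$ in every state. Apply $\delta$ to the two equations \eqref{e-foc}, multiply them by $\delta p_a$ and $\delta q_b$ respectively, and sum. When $\tau_a>0$ we have $\delta p_a=p_a\,\delta(\log p_a)$, and likewise for $b$. We obtain
\[
\sum_a\tau_ap_a\bigl(\delta\log p_a\bigr)^2=(\delta p)^\top Q\,\delta q=-\sum_b\tau_bq_b\bigl(\delta\log q_b\bigr)^2 .
\]
All terms are real functions on a dense open subset of the ball, so each term of the two sums vanishes. This proves the claim.

For a real polynomial $P$, let $\nabla P\in\cO^m$ be the gradient in $y$ of $P(x,y,e^y)$, evaluated at $y=y(x)$. Let $\mathcal I$ be the set of $P$ for which $P(x,y(x),e^{y(x)})$ vanishes identically. Suppose that a nonzero $v\in\cK^m$ satisfies $\langle\nabla P,v\rangle=0$ for all $P\in\mathcal I$. Then $P(x,y,e^y)\mapsto\langle\nabla P,v\rangle$ is a well-defined derivation from the subring $\R[x,y,e^y]$ of $\cK$ to $\cK$. As the characteristic is zero, it extends to $\cK$. It satisfies $\delta x=0$, $\varepsilon_\delta(y_i)=0$ and $\delta y=v$, which contradicts the claim.

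Hence $m$ elements of $\mathcal I$ have linearly independent gradients. Their Jacobian determinant is a nonzero analytic function, so it has no zero on some smaller ball.
\end{proof}

\begin{remark}
Part (a) gives no bound on the number of states, which depends on the polynomial approximation $\bar y$.
\end{remark}

\section{Limits of the net/game correspondence}\label{sec-no}
Let $\Phi$ be the standard normal distribution function, so that $\mathrm{GELU}(x)=x\Phi(x)$. In the next theorem the numbers of states and actions are arbitrary, as are all the real parameters of the game.

\begin{theorem}\label{th-no}
Consider a transient game with one input $x$, a state $s$, a nonempty open interval $I$, and a rational function $R\in\R(X,Y)$.
\begin{itemize}
\item[(i)] If the game is isothermal and $V_s(x)=R(x,e^x)$ on $I$, then $R$ does not depend on $Y$.
\item[(ii)] If the game is turn-based with finite horizon and $V_s(x)=R(x,e^x)$ on $I$, then $R(X,Y)=cX+R_0(Y)$ for some $c\in\R$ and $R_0\in\R(Y)$.
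\item[(iii)] In all cases, $V_s$ does not coincide with $\mathrm{GELU}$ on $I$.
\end{itemize}
In particular, neither $\SiLU$ nor the attention head \eqref{e-head} coincides on an interval with a value of an isothermal transient game, or of a turn-based game of finite horizon.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-regular} we may assume that $I$ is regular. Recall that $x$ and $e^x$ are algebraically independent over $\R$.

\smallskip
(i) By Lemma~\ref{lem-ax}, there is a derivation with $\delta x=0$ and $\varepsilon_\delta(z)=z'$ for all $z\in\cO$. If the actions of \Max\ in some state have the common temperature $\tau$, then
\[
\sum_a\tau_ap_a\,\varepsilon_\delta(\log p_a)=\tau\sum_ap_a'=0 .
\]
The same holds for \Min. Lemma~\ref{lem-envelope} gives $\delta V_s=0$. On the other hand $\delta(e^x)=e^x$, so $\delta V_s=e^x\,\partial_YR(x,e^x)$. Hence $\partial_YR=0$.

\smallskip
(ii) We construct a derivation with $\delta x=1$, $\delta(e^x)=0$ and $\delta V_s\in\R$. This suffices, since then $\partial_XR(x,e^x)=\delta V_s$ is constant.

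Consider pairs $(Z,h)$, where $Z\subset\cO$ is a real vector space containing $1$ and $x$, and $h:Z\to\R$ is linear with $h(1)=0$ and $h(x)=1$. Call a derivation \emph{adapted} to the pair if $\delta x=1$ and $\varepsilon_\delta=-h$ on $Z$. Adapted derivations exist: extend $-h$ linearly to $\cO$ and apply Lemma~\ref{lem-ax}. Call the pair \emph{good} if every adapted derivation agrees with $h$ on $Z$. In that case an adapted derivation satisfies
\begin{equation}\label{e-kill}
\delta(e^z)=e^z\bigl(\delta z-h(z)\bigr)=0\qquad\text{for all }z\in Z .
\end{equation}
The pair with $Z=\R+\R x$ is good. It is enough to enlarge it to a good pair with $V_s\in Z$.

Let $(Z,h)$ be good. We claim that it extends to a good pair containing $w\in\cO$ in each of two cases:
\begin{itemize}
\item[(1)] $w=e^z$ with $z\in Z$;
\item[(2)] $\sum_a\exp(z_a-w/\tau_a)=1$ for finitely many $z_a\in Z$ and $\tau_a>0$.
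\end{itemize}
If $w\in Z$ there is nothing to do. Otherwise, extend $h$ to $Z\oplus\R w$ by $h(w)=0$. A derivation $\delta$ adapted to the new pair is adapted to the old one, so we need only show that $\delta w=0$. In case (1) this is \eqref{e-kill}. In case (2), we have $\varepsilon_\delta(z_a-w/\tau_a)=-h(z_a)=-\delta z_a$. Applying $\delta$ to the equation therefore gives
\[
-\,\delta w\,\sum_a\tau_a^{-1}\exp(z_a-w/\tau_a)=0,
\]
and the sum is positive. The claim follows.

We now treat the states by backward induction, which is possible because the horizon is finite. Suppose that the values of all successors of a state $s'$ lie in $Z$. Assume that \Min\ has a single action in $s'$; the other case follows by changing signs. The entries $Q_a$ of the column $Q_{s'}$ lie in $Z$, and \eqref{e-foc} reads
\[
Q_a-\tau_a(\log p_a+1)=\lambda\qquad\text{for all used }a .
\]
If a used action has temperature zero, then $\lambda=Q_a\in Z$ for that action. Otherwise the equation $\sum_ap_a=1$ has the form (2), with $w=\lambda$ and $z_a=Q_a/\tau_a-1$, and we adjoin $\lambda$ to $Z$. In both cases we now have $\log p_a\in Z$ for every used action with $\tau_a>0$. We adjoin these $p_a$ by (1). Then
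\[
V_{s'}=\sum_ap_a(Q_a-\tau_a\log p_a)=\lambda+\sum_a\tau_ap_a\in Z,
\]
which completes the induction.

\smallskip
(iii) Suppose that $V_s=x\Phi$, and put $\varphi=\Phi'$. By Lemma~\ref{lem-envelope}, every derivation with $\delta x=0$ and $\varepsilon_\delta=0$ satisfies $\delta\Phi=0$. So $d\Phi$ lies in the span of $dx$ and the $\omega(z)$. Choose the basis in Lemma~\ref{lem-ax} to contain $z_0=-x^2/2$, and write $\omega_i=\omega(z_i)$. Evaluating on $d/dx$ identifies the coefficient of $dx$, and we have
\begin{equation}\label{e-gelu}
d\Phi=\varphi\,dx+\sum_ia_i\omega_i,\qquad d\varphi=\varphi\,(\omega_0-x\,dx),
\end{equation}
where the sum is finite and $a_i\in\cK$.

Applying $\mathcal L$ to the first equation and using the second gives $\varphi\,\omega_0=\sum_ia_i'\omega_i$. Hence $a_0=\Phi+c$ with $c\in\R$, and the other $a_i$ are constant. The forms $\omega_i$ are closed, so the exterior derivative of the first equation is
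\[
0=d\varphi\wedge dx+d\Phi\wedge\omega_0=(d\Phi-\varphi\,dx)\wedge\omega_0=\sum_{i\ne0}a_i\,\omega_i\wedge\omega_0 .
\]
Thus $a_i=0$ for $i\ne0$. By \eqref{e-gelu}, the function $\psi=(\Phi+c)/\varphi$ then satisfies $d\psi=(1+x\psi)\,dx$. By (F1), $\psi$ is algebraic over $\R(x)$. It is also entire, so it is a polynomial. But $\psi'=1+x\psi$ has no polynomial solution, by comparison of degrees.

\smallskip
The last assertion follows from (i) and (ii), since $\SiLU(x)=R(x,e^x)$ with $R=XY/(1+Y)$.
\end{proof}

\begin{remark}
Restricting a game with several inputs to an affine line gives a game of the same kind with one input: each terminal state is replaced by a state without choices. This yields the remaining negative entries of Table~\ref{tab}. Part (i) applies to the sigmoid, hence to the softmax, and also to tanh and to ELU on the negative axis. Part (ii) applies to $x^2$ and $1/x$.
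\end{remark}

\begin{remark}
Normalization does not remove the obstructions. Take $K=d=1$ and $u=\Norm(x)$, which is algebraic over $\R(x)$. The derivation in (ii) gives $\delta u=u'\notin\R$. The derivation in (i) gives $\delta u=0$ and $\delta\SiLU(u)=uu'\sig'(u)\ne0$. So the pre-normalized blocks $x+u$ and $x+\SiLU(u)$ show that Corollary~\ref{cor-transformer} fails for turn-based games and for isothermal games, respectively. We do not know whether (ii) extends to turn-based transient games with cycles.
\end{remark}

\end{document}
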